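# Sharp bounds for almost every active subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teixeira Parente, Wallin and Wohlmuth showed that the conditional Poincaré constants behind the active subspace method can be unbounded for log-concave inputs. In their planar example this happens for a single direction. We ask what error bound holds for an arbitrary log-concave distribution once a null set of subspaces is discarded, and we answer with an exact integral test. For Lipschitz functions with inactive trace $\delta$ and almost every $k$-dimensional active subspace, the mean squared error is at most a constant times
$$\delta\,(\log 1/\delta)^{2-\frac1{k+1}}\,(\log\log 1/\delta)^{\gamma}\qquad(\delta\to0)$$
whenever $\gamma>1/(k+1)$. For $\gamma=1/(k+1)$, there is a log-concave distribution for which this bound fails for almost every active subspace.

## 1 Introduction

The active subspace method [6] approximates a function of $n$ random inputs by its conditional expectation given $k$ linear combinations of them. Its usual justification bounds the mean squared error by a multiple of the *inactive trace* $\delta$, the mean squared gradient in the discarded directions. This requires Poincaré inequalities for the conditional distributions with a common constant. Uniformly log-concave distributions and their bounded perturbations have one [7, 16]; see also the discussion in [13, Appendix A].

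Teixeira Parente, Wallin and Wohlmuth [15] showed that log-concavity alone does not provide such a constant. For functions with bounded gradient, they replaced $\delta$ by $\delta^{1/(1+\varepsilon)}$. Their constants for exponential inputs grow like $\varepsilon^{-2}$, so optimizing over $\varepsilon$ gives the order $\delta\log^2(1/\delta)$.

Their example is fragile. For two exponential inputs, the conditional Poincaré constants are unbounded when the active direction is the diagonal, and bounded for every other direction. This suggests a question that, to our knowledge, has not been considered: *is the loss caused only by exceptional subspaces, and if not, how much of it remains for almost every subspace?*

For exponential inputs, no loss remains (Proposition 3.4). For general log-concave inputs, a definite part of it does. Let $\Phi\ge1$ be nondecreasing. We prove that a bound of order $\delta\,\Phi(1+\log(1/\delta))$ holds for every log-concave distribution and almost every subspace if and only if
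$$\int_1^\infty \frac{t^{2k}}{\Phi(t)^{k+1}}\,dt<\infty .$$
Thus the worst-case exponent $2$ of the logarithm drops to $2-1/(k+1)$, whatever the ambient dimension. For one active variable it is $3/2$. Our lower bounds use functions whose actual active subspace is the given one.

The closest geometric precedent is the theorem of Ewald, Larman and Rogers [8] that the directions of segments on the boundary of a convex body form a null set; see [11, 14] for directions parallel to a fixed subspace. Those results concern exactly flat segments. Here we need the length of nearly flat segments of a convex potential, at all distances from the origin simultaneously. We measure it with the logarithmic Laplace transform. The change of variables by its gradient is borrowed from Klartag [10], and its self-concordance from Bubeck and Eldan [5]. The recent proof of the Kannan–Lovász–Simonovits conjecture [2] compares each conditional Poincaré constant with the conditional covariance. It does not address the growth of that covariance, and we do not use it.

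Section 2 fixes notation. Section 3 treats arbitrary subspaces and exponential inputs. Section 4 proves both halves of the integral test. Section 5 lists open points, and Section 6 summarizes.

## 2 Active subspaces

Let $X$ have a log-concave density on $\mathbb R^n$, and let $1\le k\le n-1$. For an orthogonal matrix $W=(W_1\ W_2)$ with $W_1\in\mathbb R^{n\times k}$, put $Y=W_1^\top X$ and $Z=W_2^\top X$. "Almost every $W$" refers to the Haar probability measure $dW$. For $f\in C^1(\mathbb R^n)$, define
$$\operatorname{err}_W(f)=\mathbf E\big(f(X)-\mathbf E[f(X)\mid Y]\big)^2,\qquad \delta_W(f)=\mathbf E\,|W_2^\top\nabla f(X)|^2 .$$

Let $H(f)=\mathbf E[\nabla f(X)\nabla f(X)^\top]$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We call $W$ *active for $f$* if $\lambda_k>\lambda_{k+1}$ and the range of $W_1$ is spanned by the first $k$ eigenvectors. In that case $\delta_W(f)=\lambda_{k+1}+\dots+\lambda_n$.

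We normalize $|\nabla f|\le1$ and write
$$\ell(\delta)=1+\log(1/\delta),\qquad 0<\delta\le1 .$$
If only $|\nabla f|^2\le L$, our upper bounds hold with $\ell(\delta/L)$ in place of $\ell(\delta)$.

Let $C_y$ be the Poincaré constant of $Z$ given $Y=y$. As in [15], we start from
$$\operatorname{err}_W(f)\le \mathbf E\big[C_Y\,|W_2^\top\nabla f(X)|^2\big],\qquad C_y\le K\sum_{i=1}^{n-k}\operatorname{Var}(Z_i\mid Y=y).\tag{2.1}$$
The second inequality, with $K$ universal, is due to Bobkov [3].

Positive constants $c,C,c_1,\dots$ depend only on $k$. Primed constants may also depend on $n$, $W$ and the distribution. We use that marginals of log-concave distributions are log-concave, and the following standard facts [4, 12].

- **(F1)** A log-concave real random variable $\xi$ with variance $\sigma^2$ satisfies $\mathbf E\exp(c_0|\xi-\mathbf E\xi|/\sigma)\le2$ and $(\mathbf E\xi^2)^{1/2}\le C\,\mathbf E|\xi|$.
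- **(F2)** A log-concave density $q$ in dimension at most $k+1$, with mean zero and identity covariance, satisfies $c\,\mathbf 1_{\{|x|\le c\}}\le q(x)\le Ce^{-c|x|}$.

Let $\Lambda(\theta)=\log\mathbf Ee^{\theta\cdot X}$ and $\Theta=\{\Lambda<\infty\}$. Let $I(x)=\sup_\theta(\theta\cdot x-\Lambda(\theta))$ be the Cramér transform of $X$, and $I_Y$ that of $Y$. For $\theta\in\Theta$, weighting the distribution of $X$ by $e^{\theta\cdot x-\Lambda(\theta)}$ gives a log-concave distribution $\mu_\theta$. Its mean and covariance are
$$m_\theta=\nabla\Lambda(\theta),\qquad A_\theta=\nabla^2\Lambda(\theta),$$
and we write $\|v\|_\theta^2=v^\top A_\theta v$.

By (F1) applied to $\mu_\theta$, the set $\Theta$ is open. Hence $\theta\mapsto m_\theta$ is a diffeomorphism onto the interior of the support of $X$, with $\nabla I(m_\theta)=\theta$ and $\nabla^2I(m_\theta)=A_\theta^{-1}$ [1, Chapter 9].

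## 3 Arbitrary subspaces and exponential distributions

In this section $\mathbf EX=0$ and $\operatorname{Cov}X\preceq \mathrm{Id}$. The first lemma collects known properties of $\mu_\theta$; for part (b), compare [5].

**Lemma 3.1.**

(a) $I(x)\ge c\min\{|x|^2,|x|\}$, and $|m_\theta|+\|A_\theta\|^{1/2}\le C(1+I(m_\theta))$.

(b) There are $c_1>0$ and $C_1\ge1$ such that $\|u\|_\theta\le c_1$ implies $\theta+u\in\Theta$ and
$$\tfrac12A_\theta\preceq A_{\theta+u}\preceq2A_\theta,\qquad |m_{\theta+u}|\le C_1(1+I(m_\theta)).$$

*Proof.* (a) For a unit vector $v$, the centered variable $\xi=v\cdot X$ satisfies $\mathbf Ee^{c_0|\xi|}\le2$. Expanding the exponential gives $\Lambda(tv)\le t^2/c_0^2$ for $|t|\le c_0$, and the lower bound on $I$ follows. The relative entropy of $\mu_\theta$ with respect to $\mu_0$ is $I(m_\theta)$. The entropy inequality therefore gives $c_0\mathbf E_{\mu_\theta}|\xi|\le I(m_\theta)+\log2$. Now apply the second part of (F1) under $\mu_\theta$.

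(b) By (F1), $\theta+u\in\Theta$ when $\|u\|_\theta\le c_0$. Third derivatives of $\Lambda$ are centered third moments, so Hölder's inequality and (F1) give
$$\Big|\frac d{dt}\log\|v\|_{\theta+tu}^2\Big|\le C\|u\|_{\theta+tu}.$$
Taking $v=u$ shows that $\|u\|_{\theta+tu}\le2\|u\|_\theta$ on $[0,1]$ if $c_1$ is small. Integrating for general $v$ gives the matrix bounds. Finally,
$$|m_{\theta+u}-m_\theta|\le\int_0^1|A_{\theta+tu}u|\,dt\le2c_1\|A_\theta\|^{1/2},$$
and (a) applies. ∎

**Lemma 3.2.** Let $F$ be the range of $W_1$, and let $y$ be an interior point of the support of $Y$. There is $\theta\in F\cap\Theta$ with $I(m_\theta)=I_Y(y)$ such that, for every unit vector $w\perp F$,
$$\operatorname{Var}(w\cdot X\mid Y=y)\le C\min_{v\in F}\|w-v\|_\theta^2 .$$

*Proof.* The logarithmic Laplace transform of $Y$ is $\zeta\mapsto\Lambda(W_1\zeta)$. Hence there is $\theta\in F\cap\Theta$ such that $Y$ has mean $y$ under $\mu_\theta$. For this $\theta$,
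$$I_Y(y)=\theta\cdot m_\theta-\Lambda(\theta)=I(m_\theta).$$
Since $\theta\cdot X$ is a function of $Y$, passing to $\mu_\theta$ does not change the conditional distribution.

Let $v$ attain the minimum. Under $\mu_\theta$, the variable $\xi=(w-v)\cdot X$ is uncorrelated with $Y$. Standardizing $Y$ and $\xi$ separately gives a density to which (F2) applies. Conditioning on $Y=y$ restricts this density to a line through the origin. Thus $\operatorname{Var}(\xi\mid Y=y)\le C\|w-v\|_\theta^2$. Given $Y$, the variables $\xi$ and $w\cdot X$ differ by a constant. ∎

Put $S=1+I_Y(Y)$. The two lemmas and (2.1) show that, for every $W$,
$$C_Y\le C(n-k)S^2.\tag{3.1}$$
The next lemma turns any bound of this kind into an error bound. Exponential integrability of the Cramér transform is known [9]; we include a short proof of the version needed here.

**Lemma 3.3.** There is $c_2\in(0,1]$ with the following property. Suppose that $C_Y\le(n-k)M\Phi(S)$ almost surely, with $M$ constant and $\Phi$ nondecreasing. If $|\nabla f|\le1$ and $\delta=\delta_W(f)>0$, then
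$$\operatorname{err}_W(f)\le(n-k)\,\delta\,\big[M\,\Phi(\ell(\delta)/c_2)+C\big].$$

*Proof.* We first show that $S$ has an exponential tail. Since $S$ is invariant under invertible affine maps of $Y$, we may assume for this purpose that the density $q$ of $Y$ satisfies (F2).

For $t\ge C$, the convex set $K_t=\{q\ge e^{-t}\}$ contains the ball of radius $c$ about $0$. If $y\in(1-e^{-t})K_t$, it also contains the ball of radius $ce^{-t}$ about $y$. Integrating over a suitable half of that ball gives $\mathbf Ee^{\zeta\cdot(Y-y)}\ge ce^{-(k+1)t}$ for every $\zeta$. Hence $I_Y(y)\le(k+1)t+C$.

From $\int\sqrt q\le C$ we get $\mathbf P(Y\notin K_t)\le Ce^{-t/2}$ and $\operatorname{vol}K_t\le Ce^{t/2}$. The shell $K_t\setminus(1-e^{-t})K_t$ has volume at most $ke^{-t}\operatorname{vol}K_t$, and $q\le C$. Therefore
$$\mathbf P\big(S>(k+1)t+C\big)\le Ce^{-t/2}.$$
In particular, $\mathbf E[S^2\mathbf 1_{\{S>T\}}]\le Ce^{-c_2T}$ for $T\ge1$.

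Split the expectation in (2.1) at $S=T$ and use (3.1) on $\{S>T\}$. This gives
$$\operatorname{err}_W(f)\le(n-k)\big[M\Phi(T)\delta+Ce^{-c_2T}\big].$$
Choose $T=\ell(\delta)/c_2$. ∎

With (3.1), the lemma gives the order $\delta\,\ell(\delta)^2$ for every $W$. For exponential inputs, the planar observation of [15] extends to all dimensions.

**Proposition 3.4.** Let $X$ be a centered vector of independent exponential variables with unit rates, and let $\mathbf 1=(1,\dots,1)^\top$. Suppose that all $k\times k$ minors of $W_1$ and all $(k+1)\times(k+1)$ minors of $(W_1\ \mathbf 1)$ are nonzero. Then $C_Y$ is bounded. In particular, for almost every $W$ we have $\operatorname{err}_W(f)\le C'\delta_W(f)$ for all $f$.

*Proof.* Here $A_\theta=\operatorname{diag}((1-\theta_i)^{-2})$. On any $k+1$ coordinates, the restriction of $\mathbf 1$ has positive distance from the restriction of $F$. So each $\theta\in F\cap\Theta$ satisfies $1-\theta_i\ge c'$ outside some set of $k$ coordinates.

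For a column $w$ of $W_2$, let $v\in F$ be the unique vector that agrees with $w$ on those $k$ coordinates. Then $\|w-v\|_\theta\le|w-v|/c'$. Only finitely many vectors $v$ arise, so Lemma 3.2 and (2.1) finish the proof. ∎

## 4 Main results

Throughout this section, $\Phi:[1,\infty)\to[1,\infty)$ is nondecreasing, and
$$\mathcal J(\Phi)=\int_1^\infty\frac{t^{2k}}{\Phi(t)^{k+1}}\,dt .$$
We first prove the error bound when $\mathcal J(\Phi)<\infty$. We then show how nearly flat segments of a potential produce functions with large error, and construct such segments for almost every direction when $\mathcal J(\Phi)=\infty$.

### 4.1 The convergent case

The essential case is that of one inactive variable.

**Lemma 4.1.** Let $n=k+1$, $\mathbf EX=0$ and $\operatorname{Cov}X\preceq\mathrm{Id}$. For $w\in\mathbb S^k$, let $Y$ be the projection of $X$ onto $w^\perp$. There is a measurable function $M:\mathbb S^k\to[0,\infty]$ such that
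$$\operatorname{Var}(w\cdot X\mid Y=y)\le M(w)\,\Phi(1+I_Y(y))$$
for all interior points $y$ of the support of $Y$, and
$$\int_{\mathbb S^k}M(w)^{(k+1)/2}\,dw\le C(1+\mathcal J(\Phi))^{1/2}.$$

*Proof.* Put
$$s(\theta,w)^2=\min_{v\perp w}\|w-v\|_\theta^2=\big(w^\top A_\theta^{-1}w\big)^{-1}.$$
The quadratic form $A_\theta$ restricted to $w^\perp$ has determinant $D(\theta,w)=\det A_\theta/s(\theta,w)^2$. With $\psi(r)=\Phi(\max\{1,r/C_1\})^{-(k+1)/2}$, define
$$\Gamma(w)=\int_{w^\perp\cap\Theta}D(\theta,w)^{1/2}\,s(\theta,w)^{k+1}\,\psi(|m_\theta|)\,d\theta .$$

*Step 1: $\Gamma$ controls all conditional variances.* Given $y$, take $\theta\in w^\perp$ from Lemma 3.2. The ellipsoid $\{\theta+u:u\perp w,\ \|u\|_\theta\le c_1\}$ has $k$-dimensional volume $cD(\theta,w)^{-1/2}$. By Lemma 3.1(b), $D$ and $s$ change by bounded factors on it, and the factor $\psi$ is at least $\Phi(1+I_Y(y))^{-(k+1)/2}$ there. Hence
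$$\Gamma(w)\ge c\left(\frac{s(\theta,w)^2}{\Phi(1+I_Y(y))}\right)^{(k+1)/2}.$$
By Lemma 3.2, we may take $M=C\,\Gamma^{2/(k+1)}$.

*Step 2: averaging over $w$.* For $G\ge0$, polar coordinates give
$$\int_{\mathbb S^k}\int_{w^\perp}G(\theta,w)\,d\theta\,dw=\int_{\mathbb R^{k+1}}\frac1{|\theta|}\int_{\mathbb S^k\cap\theta^\perp}G(\theta,w)\,dw\,d\theta .$$
Here spheres carry surface measure, which is counting measure on $\mathbb S^0$.

The function $s(\theta,\cdot)$ is the radial function of the ellipsoid $\{x:x^\top A_\theta^{-1}x\le1\}$. The form $A_\theta^{-1}$ restricted to $\theta^\perp$ has determinant $\|\theta\|_\theta^2/(|\theta|^2\det A_\theta)$. Computing the volume of the central section by $\theta^\perp$, we obtain
$$\int_{\mathbb S^k\cap\theta^\perp}s(\theta,w)^k\,dw=|\mathbb S^{k-1}|\,(\det A_\theta)^{1/2}\,\frac{|\theta|}{\|\theta\|_\theta}.$$
Since $D^{1/2}s^{k+1}=(\det A_\theta)^{1/2}s^k$, it follows that
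$$\int_{\mathbb S^k}\Gamma(w)\,dw=C\int_\Theta\frac{\psi(|m_\theta|)}{\|\theta\|_\theta}\det A_\theta\,d\theta=C\int\frac{\psi(|x|)}{\|\theta\|_\theta}\,dx.\tag{4.1}$$
In the last integral, $x=m_\theta$ ranges over the interior of the support of $X$.

*Step 3: integration along rays.* Fix a unit vector $v$, let $x=rv$, and put $p(r)=\frac d{dr}I(rv)$. Then $p=\theta\cdot v$ and $p'=v^\top A_\theta^{-1}v>0$. The Cauchy–Schwarz inequality gives $p\le\|\theta\|_\theta\sqrt{p'}$. Convexity, $I(0)=0$ and Lemma 3.1(a) give $p(r)\ge I(rv)/r\ge c\min\{r,1\}$.

Integrating over the part of the ray inside the support, we get
$$\int\frac{r^k\psi(r)}{\|\theta\|_\theta}\,dr\le\left(\int_0^\infty\frac{r^{2k}\psi(r)^2}{\min\{r,1\}^2}\,dr\right)^{1/2}\left(\int\min\{r,1\}^2\,\frac{p'(r)}{p(r)^2}\,dr\right)^{1/2}.$$
The first integral on the right is at most $C(1+\mathcal J(\Phi))$, because $k\ge1$ and $\psi\le1$. The second is at most $\int_0^\infty\min\{c^{-2},p^{-2}\}\,dp=2/c$. Integrating over $v$ and using (4.1) completes the proof. ∎

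**Theorem 4.2.** Suppose that $\mathcal J(\Phi)<\infty$. Let $X$ be any log-concave random vector in $\mathbb R^n$ with $\operatorname{Cov}X\preceq\sigma^2\mathrm{Id}$. There is a measurable function $W\mapsto M_W$ with
$$\int M_W^{(k+1)/2}\,dW\le C(1+\mathcal J(\Phi))^{1/2}$$
such that, for every $W$ and every $f$ with $|\nabla f|\le1$ and $\delta=\delta_W(f)>0$,
$$\operatorname{err}_W(f)\le\sigma^2(n-k)\,M_W\;\delta\,\Phi(\ell(\delta)).$$
In particular, $M_W$ is finite for almost every $W$, and the exceptional set does not depend on $f$.

*Proof.* By translation and scaling, assume that $\mathbf EX=0$ and $\sigma=1$. The function $\tilde\Phi(t)=\Phi(\max\{1,c_2t\})$ satisfies $\mathcal J(\tilde\Phi)\le C(1+\mathcal J(\Phi))$.

Let $w_1,\dots,w_n$ be the columns of a Haar distributed $W$, and let $G_i=\operatorname{span}(w_1,\dots,w_k,w_{k+i})$. Given $G_i$, the vector $w_{k+i}$ is uniform on the unit sphere of $G_i$, and its orthogonal complement in $G_i$ is the range of $W_1$. Apply Lemma 4.1 with $\tilde\Phi$ to the projection of $X$ onto $G_i$. This gives functions $M_i(W)$, measurable by the formula for $\Gamma$, such that
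$$\operatorname{Var}(Z_i\mid Y)\le M_i(W)\,\tilde\Phi(S),\qquad\int M_i^{(k+1)/2}\,dW\le C(1+\mathcal J(\Phi))^{1/2}.$$

Since $(k+1)/2\ge1$, the average $\bar M$ of $M_1,\dots,M_{n-k}$ obeys the same moment bound. By (2.1), $C_Y\le(n-k)K\bar M\,\tilde\Phi(S)$. Lemma 3.3 gives the claim with $M_W=K\bar M+C$. ∎

### 4.2 From flat segments to functions

A large Poincaré constant does not by itself make the method fail, because the subspace has to be the one that the function selects. The next lemma supplies such functions.

Let $V:\mathbb R^{k+1}\to\mathbb R$ be convex with
$$|x|\le V(x)\le3|x|.\tag{4.2}$$
Such a $V$ is $3$-Lipschitz. Let $X=(X',X'')$, where $X'$ has density proportional to $e^{-V}$, and $X''$ is independent of $X'$ and uniform on $[-1,1]^{n-k-1}$. We identify $\mathbb R^{k+1}$ with $\mathbb R^{k+1}\times\{0\}$ and write $B$ for the restriction of $W_1^\top$ to it.

**Lemma 4.3.** Suppose that $\ker B=\mathbb Rw$ with $|w|=1$. Let $x_j\in\mathbb R^{k+1}$ and $R_j\ge1$ satisfy $\operatorname{dist}(x_j,\mathbb Rw)\to\infty$ and
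$$|V(x_j+tw)-V(x_j)|\le2\qquad\text{for }|t|\le R_j.\tag{4.3}$$
Then, for all large $j$, there is a smooth $f_j$ with $|\nabla f_j|\le1$ for which $W$ is active, and $\delta_j=\delta_W(f_j)$ satisfies
$$0<\delta_j\to0,\qquad \ell(\delta_j)\le4|x_j|,\qquad\operatorname{err}_W(f_j)\ge c'R_j^2\,\delta_j .$$

*Proof.* Put $y_j=Bx_j$, so that $|y_j|\to\infty$. Let $\chi:\mathbb R^k\to[0,1]$ be smooth, supported in the unit ball, and equal to $1$ on the ball of radius $1/2$. Define
$$h_j(x)=\kappa\,\chi(W_1^\top x-y_j)\sin(w\cdot x/R_j),\qquad p_j=\mathbf E\chi(Y-y_j)^2,$$
where $\kappa>0$ is fixed so that $|\nabla h_j|\le1$. Then $p_j\to0$, and (4.2) gives $p_j\ge c'e^{-3|x_j|}$.

*Step 1: the error of $h_j$.* Condition on the line $X+\mathbb Rw$, which determines $Y$ and $X''$. If $|Y-y_j|\le1$, then $|B(X'-x_j)|\le1+\sqrt n$. So $X'+\mathbb Rw$ lies within distance $C'$ of $x_j+\mathbb Rw$. By (4.3) and the Lipschitz bound, the logarithm of the conditional density $q$ of $w\cdot X$ oscillates by at most $C'$ on an interval of length $2R_j$.

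One half of this interval lies on one side of a mode of $q$. By concavity, sliding that half to the mode does not increase the oscillation of $\log q$. Hence $\max q\le e^{C'}/R_j$. Unimodality also gives
$$\sum_{l\in\mathbb Z}q(t+2\pi R_jl)\le\frac1{2\pi R_j}+2\max q .$$
The phase $w\cdot X/R_j$ modulo $2\pi$ therefore has a conditional density that is bounded uniformly in $j$ and in the line. So the conditional variance of its sine and the conditional second moment of its cosine are at least $c'$. Since further conditioning decreases the expected conditional variance,
$$\operatorname{err}_W(h_j)\ge c'p_j,\qquad c'p_j/R_j^2\le\delta_W(h_j)\le p_j/R_j^2.\tag{4.4}$$

*Step 2: making $W$ active.* Fix balls $D_1,\dots,D_k\subset\mathbb R^k$ with disjoint closures. Fix a smooth compactly supported $g$ with $|\nabla g|\le1/2$ and $\nabla g=\kappa_1e_i$ on $D_i$, for some $\kappa_1>0$. Let $\chi_i\ge0$ be a nonzero smooth function supported in $D_i$. For $a\in\mathbb R^{k\times(n-k)}$, set
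$$g_a(y,z)=g(y)+\sum_{i,l}a_{il}\,\chi_i(y)\arctan z_l .$$

The off-diagonal block $\Psi(a)=\mathbf E[\nabla_yg_a\nabla_zg_a^\top]$ of $W^\top H(g_a)W$ is a polynomial in $a$ with $\Psi(0)=0$. Its derivative at $0$ multiplies the entry $a_{il}$ by $\kappa_1\mathbf E[\chi_i(Y)/(1+Z_l^2)]>0$, so it is invertible.

By Cauchy–Schwarz, the off-diagonal block $\Psi_j$ belonging to $h_j$ satisfies
$$\|\Psi_j\|^2\le\mathbf P(|Y-y_j|\le1)\,\delta_W(h_j)=o(\delta_W(h_j)).$$
The inverse function theorem gives $a_j$ with $\Psi(a_j)=-\Psi_j$ and $\|a_j\|^2=o(\delta_W(h_j))$.

Put $f_j=g_{a_j}+h_j$. For large $j$, the two summands live on disjoint sets of values of $y$. Hence $|\nabla f_j|\le1$, and both $H$ and $\operatorname{err}_W$ are additive on this sum. The matrix $W^\top H(f_j)W$ is block diagonal. Its first block tends to $\mathbf E[\nabla g\nabla g^\top]\succ0$, and its second block has trace $\delta_j=(1+o(1))\delta_W(h_j)\to0$. Thus $W$ is active for $f_j$, and (4.4) gives the error bound.

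Finally, (4.2) and (4.3) imply $R_j\le4|x_j|+2$. So $\ell(\delta_j)\le3|x_j|+2\log R_j+C'\le4|x_j|$ for large $j$. ∎

**Remark.** Take $V(x)=\max\{|x|,2e_1\cdot x\}$, $w\perp e_1$, $x_j=je_1$ and $R_j=j$. The lemma shows that the order $\delta\,\ell(\delta)^2$ is optimal when all $W$ are admitted. The exceptional set in Theorem 4.2 therefore cannot be removed.

### 4.3 The divergent case

We start from a radial potential and flatten it in long radial tubes. The flat direction turns slowly along each tube, so that one tube serves a whole band of directions $w$.

**Theorem 4.4.** Suppose that $\mathcal J(\Phi)=\infty$. For every $n\ge k+1$ there is a log-concave distribution on $\mathbb R^n$ with the following property. For almost every $W$, there are smooth functions $f_j$ with $|\nabla f_j|\le1$ for which $W$ is active, whose inactive traces $\delta_j>0$ tend to zero, and for which
$$\frac{\operatorname{err}_W(f_j)}{\delta_j\,\Phi(\ell(\delta_j))}\longrightarrow\infty .$$

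*Proof.* *Step 1: parameters.* For $j\ge1$, let $T_j=10^j$ and
$$a_j=\min\Big\{1,\frac{T_j^{2k+1}}{\Phi(T_{j+2})^{k+1}}\Big\},\qquad b_j=\frac{a_j}{a_1+\dots+a_j},\qquad\eta_j=\frac{b_j}{(b_1+\dots+b_j)^2}.$$
Monotonicity of $\Phi$ gives $\sum a_j=\infty$. By the Abel–Dini theorem,
$$\sum b_j=\infty,\qquad\sum\sqrt{\eta_jb_j}=\infty,\qquad\sum\eta_j<\infty .$$
Also $\eta_j\le b_j\le1$. We retain only the indices $j\ge j_0$ with $\eta_j\ge j^{-4}$. The sum of $\sqrt{\eta_jb_j}$ over these indices still diverges. Define
$$R_j=\big(T_j^{2k+1}/b_j\big)^{1/(2k+2)},\qquad\tau_j=\frac{\sqrt{\eta_jT_j}}{R_j},\qquad N_j=\lfloor(T_j/R_j)^k\rfloor .$$
Then
$$\frac{R_j^2}{\Phi(T_{j+2})}\ge\Big(\frac{a_j}{b_j}\Big)^{1/(k+1)}\to\infty,\qquad\Big(\frac{T_j}{R_j}\Big)^k\tau_j=\sqrt{\eta_jb_j}\to0.\tag{4.5}$$

On the retained indices, $R_j=T_j^{1-1/(2k+2)+o(1)}$ and $\eta_j=T_j^{-o(1)}$. Thus $N_j\to\infty$, and we can choose $j_0$ so that $\sum\eta_j\le1/4$ and
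$$\max\Big\{\frac{T_j}{R_j^2},\ \frac{R_j^2}{\eta_jT_j^2},\ \frac{\tau_jT_j}{R_j}\Big\}\le\frac1{100}.\tag{4.6}$$

Define $\varphi\in C^1[0,\infty)$ by $\varphi(0)=0$, $\varphi'(0)=1$, $\varphi''=\eta_j/T_j$ on $(T_j,5T_j)$ for retained $j$, and $\varphi''=0$ on the remaining intervals. It is convex, with $1\le\varphi'\le2$.

*Step 2: one tube.* Fix a retained $j$ and drop the index. Put $\beta=\tau/\eta$. Let $\omega(t)=t^2/2$ for $|t|\le T$ and $\omega(t)=T|t|-T^2/2$ otherwise. For orthonormal $u,v\in\mathbb R^{k+1}$, define the convex function
$$U(x)=\varphi(3T)+\varphi'(3T)(u\cdot x-3T)+\frac\eta T\,\omega(u\cdot x-3T+\beta\,v\cdot x)+\frac{R^2}T .$$
Let $\tilde\varphi$ agree with $\varphi$ on $[2T,4T]$ and be continued to $\mathbb R$ by its tangent lines. Its slope lies in $[1,2]$, and $\tilde\varphi\le\varphi$ on $[0,\infty)$. Since $\omega$ is $T$-Lipschitz,
$$\big|U(x)-\tilde\varphi(u\cdot x)-R^2/T\big|\le\tau\,|v\cdot x|.\tag{4.7}$$

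Write $t=|x|$ and $\alpha=|x/t-u|$. Then $u\cdot x=t-t\alpha^2/2$ and $|v\cdot x|\le t\alpha$. Using (4.7) and $\tau\alpha\le\alpha^2/4+\tau^2$, we get
$$\varphi(t)-U(x)\ge(\varphi-\tilde\varphi)(t)+t\alpha^2/4-\tau^2t-R^2/T.\tag{4.8}$$
For $t\notin(T,5T)$, the definition of $\varphi$ gives $(\varphi-\tilde\varphi)(t)\ge\eta\max\{t,T\}/10$. By (4.6), this exceeds $\tau^2t+R^2/T$. For $t\in(T,5T)$, the right side of (4.8) can be negative only if $\alpha^2/4<2R^2/T^2$. Hence
$$U(x)>\varphi(|x|)\quad\Longrightarrow\quad T<|x|<5T\ \text{ and }\ \alpha\le3R/T.\tag{4.9}$$
Together, (4.6), (4.8) and (4.9) also give $U(x)\le3|x|$ everywhere.

Now consider the cylinder
$$Q=\{x:\ 2T\le u\cdot x\le4T,\ |x-(u\cdot x)u|\le R\}.$$
On $Q$ we have $\alpha\le R/(2T)$ and $2T\le|x|\le u\cdot x+R^2/(4T)<5T$. By (4.6) and (4.7),
$$\varphi(|x|)\le\varphi(u\cdot x)+\frac{R^2}{2T}\le U(x)\qquad\text{on }Q.\tag{4.10}$$

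*Step 3: flat segments in a tube.* Say that $(u,v)$ *catches* a unit vector $w$ if
$$|u\cdot w|\le\tau/20\quad\text{and}\quad v\cdot w\ge1/2 .$$
In that case $\nu=u\cdot w+\beta\,v\cdot w$ lies in $[2\beta/5,2\beta]$, because $\tau\le\beta$. For $|r-3T|\le T$,
$$\partial_wU(ru)=\varphi'(3T)\,u\cdot w+\frac{\eta\nu}T(r-3T).$$
The first term is at most $\tau/10$ in absolute value, and $\eta\nu\ge2\tau/5$. So the derivative vanishes at some $r_0$ with $|r_0-3T|\le T/4$.

Since $R\le T/10$, the points $r_0u+tw$ with $|t|\le R$ lie in $Q$. Since $\omega'$ is nondecreasing and $1$-Lipschitz, and $\eta\beta^2=T/R^2$,
$$0\le U(r_0u+tw)-U(r_0u)\le\frac{\eta\nu^2t^2}{2T}\le2\qquad\text{for }|t|\le R.\tag{4.11}$$

*Step 4: the potential.* For each retained $j$, choose $N_j$ uniformly distributed orthonormal pairs $(u_{j,i},v_{j,i})$, all independent. Let $U_{j,i}$ be the corresponding functions, and set
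$$V(x)=\max\Big\{\varphi(|x|),\ \sup_{j,i}U_{j,i}(x)\Big\}.$$
This function is convex and satisfies (4.2).

Call a pair *isolated* if $|u_{j,i}-u_{j,l}|>4R_j/T_j$ for all $l\ne i$. The annuli $\{T_j<|x|<5T_j\}$ are disjoint. Thus (4.9) and (4.10) show that $V=U_{j,i}$ on the cylinder of an isolated pair.

Fix $w$, and let $E_j$ be the event that some isolated pair of generation $j$ catches $w$. A given pair catches $w$ with probability between $c\tau_j$ and $C\tau_j$. Given that pair, any other pair of its generation catches $w$, or has its first vector within $4R_j/T_j$ of $u_{j,i}$, with probability at most
$$C\tau_j+C(R_j/T_j)^k\le C/N_j .$$
The events that pair $i$ is isolated and is the only one of its generation catching $w$ are disjoint. For large $j$, it follows that
$$\mathbf P(E_j)\ge cN_j\tau_j(1-C/N_j)^{N_j-1}\ge c\sqrt{\eta_jb_j}.$$
The $E_j$ are independent, so infinitely many occur almost surely by the Borel–Cantelli lemma. By Fubini's theorem, we can fix one realization of $V$ for which infinitely many occur for almost every $w$.

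*Step 5: conclusion.* Build $X$ from this $V$ as in Subsection 4.2. For Haar distributed $W$, the kernel of $B$ is almost surely a line $\mathbb Rw$. This line is uniformly distributed, by invariance under rotations of $\mathbb R^{k+1}$.

For almost every $W$ and infinitely many $j$, Step 3 therefore provides a point $x_j=r_0u$ satisfying (4.3), with $|x_j|\le4T_j$ and $\operatorname{dist}(x_j,\mathbb Rw)\ge T_j$. Along these $j$, Lemma 4.3 gives functions with $\ell(\delta_j)\le16T_j\le T_{j+2}$. By (4.5),
$$\frac{\operatorname{err}_W(f_j)}{\delta_j\Phi(\ell(\delta_j))}\ge\frac{c'R_j^2}{\Phi(T_{j+2})}\to\infty .\qquad∎$$

**Remark.** For $\Phi(t)=t^{2-1/(k+1)}(1+\log t)^\gamma$ with $\gamma\ge0$,
$$\mathcal J(\Phi)=\int_1^\infty\frac{dt}{t\,(1+\log t)^{\gamma(k+1)}}.$$
This is finite exactly when $\gamma>1/(k+1)$, so Theorems 4.2 and 4.4 give the statements in the abstract.

## 5 Future work

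The integral test settles the dependence on the inactive trace. We do not claim that the factor $n-k$ in Theorem 4.2 is necessary. It comes from bounding a conditional covariance by its trace.

Also, a particular function may select an exceptional subspace, for example because of a symmetry. Theorem 4.2 bounds the Haar measure of $\{M_W>t\}$ by a multiple of $t^{-(k+1)/2}$, but it does not locate this set. Checkable criteria like Proposition 3.4 would be useful for other families of distributions.

## 6 Summary

For independent exponential inputs, the unbounded Poincaré constants found in [15] occur only for a null set of subspaces. For general log-concave inputs, the linear error bound can fail for almost every active subspace, although the generic loss is always smaller than the worst-case factor $\log^2(1/\delta)$. The bounds $\delta\,\Phi(\ell(\delta))$ valid for all log-concave distributions and almost all subspaces are exactly those with $\mathcal J(\Phi)<\infty$. The critical power of the logarithm is $2-1/(k+1)$.
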